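# Bundle methods for maximal monotone operators known only through halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator that is defined on all of $\mathbb R^N$ and has a zero. We look for such a zero when the oracle reveals the direction of one element of $T(z)$, but not its length. The weighted averages behind the known complexity bounds are then unavailable. We build a bundle method from tests on balls, each of which either cuts off most of the ball or shows that $T$ is small somewhere in it. The iterates converge to a zero. If the initial radius is of the order of the distance to the zeros, relative accuracy $\varepsilon$ costs $O(N\log^2(1/\varepsilon))$ oracle calls in one variant, and $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ calls in the other. For small $\varepsilon$ and for large $N$ respectively, these counts are within logarithmic factors of the classical lower bounds, which hold even when lengths are known. A second strategy, which is not practical and needs a bound on the distance to the zeros, uses $O(N^3\log(1/\varepsilon))$ calls.

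**Keywords:** bundle methods, maximal monotone operators, halfspace oracles, cutting planes, oracle complexity.

**AMS subject classification:** Primary: 65K05; Secondary: 47H05, 90C25, 90C60.

## 1 Introduction and motivation

We study the inclusion

$$0\in T(x),\tag{1}$$

where $T$ is maximal monotone, $T(x)\ne\emptyset$ for all $x\in\mathbb R^N$, and the solution set $\mathcal S$ is nonempty. The operator may be multivalued.

Burachik, Sagastizábal and Svaiter [4] solve (1) with an oracle that returns one element $w\in T(z)$ for any given $z$. By monotonicity, each answer provides a halfspace

$$\{x:\langle w,x-z\rangle\le0\}\supseteq\mathcal S.\tag{2}$$

Their method projects the iterate onto halfspaces of this kind, selected by a bundle technique. Their main result [4, Theorem 4.8] states that it either ends at a zero or converges to one. It gives no rate. Related methods appear in [11] and [15].

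The best known rates come from averaging. From pairs $(z^i,w^i)$ in the graph of $T$ one forms

$$\hat x=\sum_i\alpha_iz^i,\quad\text{with convex weights such that}\quad\sum_i\alpha_iw^i\approx0.\tag{3}$$

This gives relative accuracy $\varepsilon$ in the gap function after $O(\varepsilon^{-2})$ calls [3, 17], or after $O(N\log(1/\varepsilon))$ calls [16]; see also [21].

The halfspace (2) depends only on the direction of $w$. We ask what can be done when this direction is *all* that the oracle reveals. This is the case whenever the values of $T$ are observed up to an unknown positive factor that may change from call to call.

For subdifferentials the loss is harmless, but for general monotone operators it breaks (3). Take $T_t(\xi,\zeta)=(-\zeta,\xi-t)$ on $\mathbb R^2$, with $|t|<1$. From the values at $(1,0)$ and $(-1,0)$, formula (3) recovers the zero $(t,0)$ exactly. The two halfspaces, however, are the same for every $t$.

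Our method avoids averages. It relies on the restriction of (1) to a ball, whose solution carries a multiplier. If the multiplier is large, the curvature of the ball lets us locate the solution from halfspaces alone. If it is small, the solution is almost a zero of $T$. The multiplier cannot be observed, but a bisection on the radius finds a point that is both located and almost a zero.

To state the outcome, let $x^0$ be the starting point and $R_0>0$ an arbitrary initial radius. Set

$$D:=\operatorname{dist}(x^0,\mathcal S),\quad \bar D:=\max\{R_0,3D\},\quad \nu:=\log_2\frac{\bar D}{R_0},\quad M:=\sup\{\|w\|:w\in T(z),\ \|z-x^0\|\le2\bar D\}.\tag{4}$$

Theorem 4.4 retains the conclusion of [4, Theorem 4.8], under the same hypotheses on $T$ but with the weaker oracle. In addition, for $\varepsilon\le1/2$ and $L:=\log_2(1/\varepsilon)$, the method reaches a point within $\varepsilon\bar D$ of some $y$ with $\operatorname{dist}(0,T(y))\le\varepsilon M$ after

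$$O\big(NL(L+\nu)\big)\qquad\text{or}\qquad O\big(\varepsilon^{-2}L\,(L\log(2L)+\nu)\big)$$

calls, depending on how trial points are chosen. It uses none of $D$, $M$, $\varepsilon$. To our knowledge, no such bounds were available for this oracle. They exceed those of averaging by logarithmic factors, and we do not know whether some such loss is necessary.

Section 2 collects the tools, Section 3 describes the method, and Section 4 analyzes it. Section 5 shows that $O(N^3\log(1/\varepsilon))$ calls also suffice, if a bound on $D$ is known and only oracle calls are counted. Section 6 lists open points and discusses the closest work.

## 2 Preliminary results

### 2.1 Notation and assumptions

Throughout, $T$ satisfies the hypotheses stated after (1). We use the following conventions.

– $G(T)$ is the graph of $T$, and $B(c,r)$ is the closed ball with center $c$ and radius $r$.

– For a closed convex set $C$, $\operatorname{Proj}_C$ is the projection and $N_C$ is the normal cone.

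– A point $x$ is a *$(\delta,\varepsilon)$-zero* if some $(y,v)\in G(T)$ satisfies $\|y-x\|\le\delta$ and $\|v\|\le\varepsilon$.

– Called at $z$, the *halfspace oracle* selects some $w\in T(z)$ in an arbitrary way. If $w=0$, it says so. Otherwise it returns only $a=w/\|w\|$.

– Constants hidden in $O(\cdot)$ are absolute.

The graph $G(T)$ is closed, and $T$ is bounded on bounded sets [19]. In particular, $M<\infty$.

If $C\neq\emptyset$ is compact and convex, then $T+N_C$ is maximal monotone with bounded domain, hence surjective [20]. So there is $(y,v)\in G(T)$ with $y\in C$ and $-v\in N_C(y)$.

If $P$ is closed and convex and $p=\operatorname{Proj}_P(c)$, then

$$\|x-p\|^2\le\|x-c\|^2-\|p-c\|^2\qquad\text{for all }x\in P.\tag{5}$$

### 2.2 Two basic tools

#### 2.2.1 Restriction to a ball

We call $(y,v)\in G(T)$ a *$(c,r)$-pair* if $y\in B(c,r)$ and $-v\in N_{B(c,r)}(y)$. Such pairs exist for all $c$ and all $r>0$. Either $v=0$, or $y=c-rv/\|v\|$. We refer to $\|v\|$ as the *multiplier*.

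**Proposition 2.1** *Let $(y,v)$ be a $(c,r)$-pair.*

*(i) If $z\in B(c,r)$ and $w\in T(z)$, then*
$$\langle w,z-y\rangle\ge\frac{\|v\|}{2r}\big(r^2-\|z-c\|^2\big)\ge0.$$

*(ii) If $(y',v')\in G(T)$ and $\|y'-c\|^2\le\beta r^2$ with $\beta<1$, then $\|v\|\le\|v'\|/\sqrt{1-\beta}$.*

**Proof.** For all $(z,w)\in G(T)$ we have

$$\langle w,z-y\rangle\ge\langle v,z-y\rangle=\frac{\|v\|}{2r}\big(r^2-\|z-c\|^2+\|z-y\|^2\big).\tag{6}$$

The inequality is monotonicity. The equality is trivial if $v=0$. Otherwise it follows from $v=-\|v\|(y-c)/r$ and $\|y-c\|=r$. This gives (i).

For (ii) we may assume $v\neq0$, so that $y\ne y'$. Write (6) for $(y',v')$ and use the arithmetic-geometric mean inequality:

$$\|v'\|\,\|y'-y\|\ge\frac{\|v\|}{2r}\big((1-\beta)r^2+\|y'-y\|^2\big)\ge\|v\|\sqrt{1-\beta}\,\|y'-y\|.\qquad\square$$

#### 2.2.2 Rules for trial points

Let $C$ be a compact convex set with nonempty interior. Let $p\in C$ and $\rho$ satisfy $C\subseteq B(p,\rho)$, and let $0<\eta\le\rho$. A *rule* with data $(C,p,\rho,\eta)$ proposes points $z^1,z^2,\ldots\in C$, and receives a unit vector $a^i$ after each $z^i$. We use two classical rules (see [17]), each with an associated function $\Psi$.

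**(SG)** *Subgradient steps.* Set $z^1:=p$ and $z^{i+1}:=\operatorname{Proj}_C(z^i-\eta a^i)$. Here $\Psi(t):=t^2$.

**(CG)** *Centers of gravity.* Let $z^i$ be the centroid of $C_i:=\{x\in C:\langle a^l,x-z^l\rangle\le0\text{ for all }l<i\}$. Here $\Psi(t):=3N\ln(2t)$.

By Grünbaum's theorem [9], a hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of the volume on each side. Hence every $C_i$ has positive volume, and (CG) is well defined.

**Lemma 2.2** *For either rule, if some $q\in C$ satisfies $\langle a^i,z^i-q\rangle\ge\eta$ for $i=1,\dots,n$, then $n\le\Psi(\rho/\eta)$.*

**Proof.** For (SG) we have $\|z^{i+1}-q\|^2\le\|z^i-q\|^2-\eta^2$, so $n\eta^2\le\rho^2$.

For (CG), put $\lambda:=\eta/(2\rho)$. The set $q+\lambda(C-q)$ lies in $C\cap B(q,\eta)$, hence in $C_{n+1}$. Comparing volumes gives $\lambda^N\le(1-1/e)^n\le e^{-n/3}$. $\square$

## 3 Building a method from halfspaces

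We first explain the idea as if multipliers could be observed, and then remove this assumption.

### 3.1 The conceptual scheme

Fix a threshold $\theta>0$. Suppose that $x^k$ is much closer than $r$ to a point where $T$ has a small element.

*Step 1.* If the multiplier on $B(x^k,r)$ exceeds $\theta M$, set $t:=r$. Otherwise, find a radius $t\le r$ at which the multiplier crosses $\theta M$.

*Step 2.* Take for $x^{k+1}$ an approximation of the point $y$ of an $(x^k,t)$-pair, with error much smaller than $r$.

*Step 3.* Halve $r$ and repeat.

Step 2 is cheap when the multiplier is at least $\theta M$, because Proposition 2.1(i) then supplies the margin required by Lemma 2.2. The multiplier also stays small. In the second case of Step 1 it is about $\theta M$. In the first case, Proposition 2.1(ii) shows that it has barely grown since the previous iteration.

### 3.2 The halfspace bundle strategy (HBS)

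We replace the comparison in Step 1 by the following test. It depends on a rule, an integer $J\ge4$, and a number $\theta\in(0,1]$.

**PROBE$(c,r)$**

**Step 0:** Set $P:=\mathbb R^N$, $p:=c$ and $j:=0$.

**Step 1 (trial region):** Set $\Delta:=2^{-j}r^2$. If $\|p-c\|^2\ge r^2-\Delta/2$, go to Step 4. Otherwise, define
$$C:=B\big(c,\sqrt{r^2-\Delta/4}\,\big)\cap B\big(p,\sqrt\Delta\,\big),\qquad\eta:=\frac{\theta\Delta}{16r},\qquad n_j:=\Big\lfloor\Psi\big(16\cdot2^{j/2}/\theta\big)\Big\rfloor+1.$$

**Step 2 (enriching the bundle):**

(2.a) Start the rule with data $(C,p,\sqrt\Delta,\eta)$. For $i=1,\dots,n_j$, call the oracle at $z^i$ and pass its answer $a^i$ to the rule. If the oracle reports a zero, STOP the whole method at that point.

(2.b) Intersect $P$ with the halfspaces $\{x:\langle a^i,x-z^i\rangle\le0\}$, and set $p:=\operatorname{Proj}_P(c)$.

**Step 3:** If $\|p-c\|^2<r^2-\Delta/2$, RETURN *null*.

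**Step 4:** Set $j:=j+1$. If $j=J$, RETURN *serious* together with $p$. Otherwise, go to Step 1. $\square$

The method runs in cycles, indexed by $s$.

**Halfspace Bundle Strategy (HBS)**

INITIALIZATION: Choose $x^0$, $R_0>0$ and a rule. Choose positive integers $K_s\to\infty$, and numbers $\varepsilon_s\in(0,1]$ with $\varepsilon_s\to0$. Set $R:=R_0$, $k:=0$ and $s:=1$.

$s$-CYCLE:

**Step 0 (parameters and largest radius):**

(0.a) Set $K:=K_s$, $l:=0$ and
$$(J,\theta):=\begin{cases}\big(\lceil\log_2(16K)\rceil,\ \varepsilon_s/2\big)&\text{for (SG)},\\[2pt]\big(4,\ 2^{-K/2}\varepsilon_s\big)&\text{for (CG)}.\end{cases}\tag{7}$$

(0.b) While PROBE$(x^k,R)$ is serious, set $R:=2R$.

**Step 1 (radius search):**

(1.a) Set $r:=2^{-l}R$, and $r_i:=r\sqrt{i\,2^{-J}}$ for $0\le i\le2^J$. Set $i_-:=0$, $i_+:=2^J$ and $\hat p:=x^k$.

(1.b) While $i_+-i_->1$, run PROBE$(x^k,r_i)$ with $i:=(i_-+i_+)/2$. If it is serious with output $p$, set $i_-:=i$ and $\hat p:=p$. If it is null, set $i_+:=i$.

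**Step 2 (projection step):** Set $x^{k+1}:=\hat p$, $k:=k+1$ and $l:=l+1$. If $l<K$, go to Step 1. Otherwise, set $s:=s+1$ and start the next cycle. $\square$

**Remark 3.1**

- By (2), the polyhedron $P$ always contains $\mathcal S$. So the projection in (2.b) exists, and it is obtained from a quadratic program.
- Whenever $C$ is defined, $p$ is interior to both balls. Also, $\sqrt\Delta/\eta=16\cdot2^{j/2}/\theta\geq 1$. The data given to the rule are therefore admissible, and $n_j>\Psi(\sqrt\Delta/\eta)$.
- A serious verdict gives no lower bound on the multiplier, and the verdicts need not be monotone in the radius. The analysis uses only the fact that (1.b) ends with two adjacent indices.
- As in [4], $x^{k+1}$ is the projection of $x^k$ onto a convex set containing $\mathcal S$. When $i_-=0$, this set is $\mathbb R^N$.

## 4 Convergence Analysis

We assume in the three auxiliary results that the oracle reports no zero during the steps under consideration. We write $\kappa:=2^{-J}\le1/16$.

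The first lemma interprets the two verdicts.

**Lemma 4.1** *PROBE$(c,r)$ calls the oracle at most $\sum_{j<J}n_j$ times, always in $B(c,r)$. Moreover:*

*(i) If it is serious with output $p$, then $\|p-c\|^2\ge(1-\kappa)r^2$, and (5) holds for all $x\in\mathcal S$.*

*(ii) If it is serious with output $p$, and $(y,v)$ is a $(c,r')$-pair with $r'\ge r$, then $\|y-p\|^2\le r'^2-(1-\kappa)r^2$.*

*(iii) If it is null, every $(c,r)$-pair $(y,v)$ satisfies $\|v\|\le\theta m$, where $m:=\sup\{\|w\|:w\in T(z),\ z\in B(c,r)\}$.*

**Proof.** The first assertion is clear from Steps 1 and 2. By induction on $j$, after Step 0 and after each increment of $j$ we have

$$p=\operatorname{Proj}_P(c)\qquad\text{and}\qquad\|p-c\|^2\ge r^2-2^{-j}r^2.\tag{8}$$

Taking $j=J$ and recalling that $\mathcal S\subseteq P$ gives (i).

In (ii), all trial points lie in $B(c,r')$. Proposition 2.1(i) then shows that $y\in P$, and the claim follows from (5) and (i).

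To prove (iii), consider the index $j$ at which the null verdict occurs. Let $(P_0,p_0)$ and $(P_1,p_1)$ be the values of $(P,p)$ before and after Step 2. Thus $P_1\subseteq P_0$ and $\|p_1-c\|^2<r^2-\Delta/2$. Suppose that some $(c,r)$-pair has $\|v\|>\theta m$, and put

$$q:=\tfrac12(y+p_1).$$

We first check that $q\in C$. By Proposition 2.1(i), $y\in P_1$. So both $y$ and $p_1$ belong to $P_0\cap B(c,r)$. By (5) and (8), both then belong to $B(p_0,\sqrt\Delta)$, and so does $q$. Convexity of the squared norm gives

$$\|q-c\|^2\le\tfrac12r^2+\tfrac12\big(r^2-\Delta/2\big)=r^2-\Delta/4.$$

Hence $q\in C$.

Now let $z^i$ be one of the $n_j$ trial points, with $a^i=w^i/\|w^i\|$. We have $r^2-\|z^i-c\|^2\ge\Delta/4$ and $\|w^i\|\le m$. Proposition 2.1(i) therefore yields

$$\langle a^i,z^i-y\rangle\ge\frac{\|v\|}{2r\|w^i\|}\cdot\frac\Delta4\ge\frac{\theta\Delta}{8r}=2\eta.$$

Also $\langle a^i,z^i-p_1\rangle\ge0$, because $p_1\in P_1$. Thus $\langle a^i,z^i-q\rangle\ge\eta$ for all $i\le n_j$. This contradicts Lemma 2.2, since $n_j>\Psi(\sqrt\Delta/\eta)$. $\square$

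Next we confine the method to the ball on which $M$ was defined.

**Lemma 4.2** *For all $k$ and all $x\in\mathcal S$,*

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-\|x^{k+1}-x^k\|^2.\tag{9}$$

*The radius $R$ never exceeds $\bar D$, and it is doubled at most $\nu$ times in the whole run. Every probed ball is contained in $B(x^0,2\bar D)$.*

**Proof.** Either $x^{k+1}=x^k$, or $x^{k+1}$ is the output of a serious probe centered at $x^k$. So (9) follows from Lemma 4.1(i). Taking $x=\operatorname{Proj}_{\mathcal S}(x^0)$, we obtain $\operatorname{dist}(x^k,\mathcal S)\le D$ and $\|x^k-x^0\|\le2D$.

If PROBE$(x^k,R)$ is serious, Lemma 4.1(i) gives

$$\tfrac{15}{16}R^2\le\|p-x^k\|^2\le D^2,$$

and so $2R\le3D$. This proves the claims about $R$. The last claim follows from $2D+\bar D\le2\bar D$. $\square$

In particular, every cycle is finite, and Lemma 4.1(iii) always applies with $m\le M$.

**Proposition 4.3** *The last iterate of cycle $s$ is a $(2^{-K_s}\bar D,\ \varepsilon_sM)$-zero.*

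**Proof.** We show by induction on $l=0,\dots,K-1$ that the iterate $x^{k+1}$ computed with $r=2^{-l}R$ admits a pair $(y,v)\in G(T)$ such that

$$\|y-x^{k+1}\|^2\le8\kappa\,(r/2)^2\qquad\text{and}\qquad\|v\|\le\theta M(1-8\kappa)^{-l/2}.\tag{10}$$

At the end of (1.b) we have $i_+=i_-+1$, so $r_{i_+}^2=r_{i_-}^2+\kappa r^2$. Let $(y,v)$ be an $(x^k,r_{i_+})$-pair.

If $i_-=0$, then $x^{k+1}=x^k$ and $\|y-x^{k+1}\|^2\le\kappa r^2$. If $i_->0$, Lemma 4.1(ii) gives

$$\|y-x^{k+1}\|^2\le r_{i_+}^2-(1-\kappa)r_{i_-}^2=\kappa r^2+\kappa r_{i_-}^2\le2\kappa r^2.$$

This proves the first inequality in (10). For the second there are three cases.

– If $i_+<2^J$, the probe of radius $r_{i_+}$ was null. Hence $\|v\|\le\theta M$ by Lemma 4.1(iii).

– If $i_+=2^J$ and $l=0$, then $r_{i_+}=R$. The last probe in (0.b) was null and had the same center and radius. Again $\|v\|\le\theta M$.

– If $i_+=2^J$ and $l\ge1$, then $r_{i_+}=r$. The induction hypothesis provides $(y',v')\in G(T)$ with $\|y'-x^k\|^2\le8\kappa r^2$ and $\|v'\|\le\theta M(1-8\kappa)^{-(l-1)/2}$. Proposition 2.1(ii), with $\beta=8\kappa\le1/2$, gives the required bound.

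For $l=K-1$, (10) implies $\|y-x^{k+1}\|\le2^{-K}\bar D$ and $\|v\|\le\theta M(1-8\kappa)^{-K/2}$. It remains to insert (7).

For (SG) we have $(1-8\kappa)^K\ge1-8\kappa K\ge1/2$, so $\|v\|\le\sqrt2\,\theta M\le\varepsilon_sM$. For (CG) we have $1-8\kappa=1/2$, so $\|v\|\le2^{K/2}\theta M=\varepsilon_sM$. $\square$

We can now prove the main result.

**Theorem 4.4** *Let $T$ be maximal monotone, with domain $\mathbb R^N$ and $\mathcal S\neq\emptyset$. Let $\bar D$, $\nu$ and $M$ be as in (4). Whatever elements the halfspace oracle selects, (HBS) either stops at a point of $\mathcal S$, or generates an infinite sequence $\{x^k\}$ that converges to a point of $\mathcal S$. Furthermore, unless it stops earlier at a zero:*

*(i) Cycle $s$ ends at a $(2^{-K_s}\bar D,\varepsilon_sM)$-zero. Its number of oracle calls is*
$$O\Big(\varepsilon_s^{-2}K_s\big(K_s\log(2K_s)+\nu\big)\Big)\ \text{ with (SG)},\qquad O\Big(N\big(K_s+\log(1/\varepsilon_s)\big)(K_s+\nu)\Big)\ \text{ with (CG)}.$$

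*(ii) Choose $\varepsilon_s=2^{-K_s}$, with $K_s=s$ for (SG) and $K_s=2^s$ for (CG). Let $\varepsilon\in(0,1/2]$ and $L=\log_2(1/\varepsilon)$. The first cycle with $\varepsilon_s\le\varepsilon$ ends at an $(\varepsilon\bar D,\varepsilon M)$-zero, and the total number of calls up to that point is*
$$O\Big(\varepsilon^{-2}L\big(L\log(2L)+\nu\big)\Big)\ \text{ with (SG)},\qquad O\big(NL(L+\nu)\big)\ \text{ with (CG)}.$$

**Proof.** The method stops only when the oracle reports a zero. Suppose that it never stops. By (9), $\{x^k\}$ is bounded, so the last iterates of the cycles have a cluster point $\bar x$. By Proposition 4.3, $(\bar x,0)$ is a limit of points of $G(T)$. Since $G(T)$ is closed, $\bar x\in\mathcal S$. Then (9) shows that $\|x^k-\bar x\|$ is nonincreasing, and the whole sequence converges to $\bar x$.

The first assertion of (i) is Proposition 4.3. Each radius search makes $J$ probes. By Lemma 4.2, a cycle therefore makes at most $KJ+1+\nu$ probes.

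With (SG) we have $J=O(\log(2K))$ and $2^J\le32K$. One probe costs at most

$$\sum_{j<J}\big(256\cdot2^j\theta^{-2}+1\big)=O\big(K\varepsilon_s^{-2}\big)$$

calls. With (CG) we have $J=4$, and one probe costs at most

$$\sum_{j<4}\Big(3N\ln\big(32\cdot2^{j/2}/\theta\big)+1\Big)=O\Big(N\big(K+\log(1/\varepsilon_s)\big)\Big)$$

calls. Multiplying by the number of probes proves (i).

In (ii), the cycle in question has $K_s\le2L$. For (SG) it also has $\varepsilon_s\ge\varepsilon/2$. With both schedules, the bounds in (i) grow at least geometrically with $s$. Their sum is thus of the order of its last term. $\square$

**Remark 4.5** The accuracy in (ii) controls the usual measures. Let $x$ be the iterate obtained there, and $(y,v)$ its associated pair. For $z\in B(x^0,2\bar D)$ and $w\in T(z)$, monotonicity gives the gap estimate

$$\langle w,x-z\rangle\le\langle v,y-z\rangle+\|w\|\,\|x-y\|\le5\varepsilon M\bar D.$$

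If $T=\partial f$, then similarly $f(x)-\min f\le2\varepsilon M\bar D$. The classical lower bounds for convex minimization [17] are of order $\varepsilon^{-2}$ when $N\ge\varepsilon^{-2}$, and of order $N\log(1/\varepsilon)$ when $\varepsilon$ is small compared with $1/N$. They hold even if values and full subgradients of $f$ are available.

## 5 A linear rate in fixed dimension

For fixed $N$, the square of the logarithm in Theorem 4.4 can be removed, at least as far as oracle calls are concerned. The strategy below handles exponentially large finite sets, and it produces a single approximate zero rather than a convergent sequence.

We use two classical results. By *Helly's theorem*, finitely many convex sets in $\mathbb R^N$ have a common point whenever every $N+1$ or fewer of them do. By *Kakutani's theorem*, a map from a compact convex set to its nonempty convex subsets has a fixed point if its graph is closed.

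**Theorem 5.1** *Let $T$ be as in Theorem 4.4, and suppose that a number $D'>0$ with $\operatorname{dist}(x^0,\mathcal S)\le D'$ is known. Put $M':=\sup\{\|w\|:w\in T(z),\ z\in B(x^0,2D')\}$. For each $\varepsilon\in(0,1)$, a deterministic strategy that does not know $M'$ finds an $(\varepsilon D',\varepsilon M')$-zero with at most*

$$1+2N(N+1)^2\ln(240/\varepsilon^2)$$

*calls to the halfspace oracle.*

**Proof.** After a change of variables, $x^0=0$ and $D'=1/2$. Let $C:=B(0,1)$. The strategy works inside $C$ and stops if the oracle reports a zero. The case $M'=0$ is therefore trivial. Multiplying $T$ by a positive constant does not change the oracle, so we may assume $M'=1$.

Put $\gamma:=\varepsilon^2/8$ and $\eta:=\gamma/10$. Fix an $\eta$-net $\Gamma\subset C$ of $C$ with $|\Gamma|\le(3/\eta)^N$.

*Candidates.* A candidate is a pair $(y,v)\in\Gamma\times\Gamma$. It *rejects* $x\in C$ if $\langle v,x-y\rangle>\gamma/2$. After a call at $z\in C$ with answer $a$, we discard every candidate that rejects $z$ and satisfies $\langle a,z-y\rangle\le0$. We stop as soon as some $x\in C$ is rejected by no remaining candidate, and we return this $x$.

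*The output has a small gap.* Let $(\bar y,\bar v)\in G(T)$ with $\bar y\in C$. Choose a candidate with $\|y-\bar y\|\le\eta$ and $\|v-\bar v\|\le\eta$. Then

$$|\langle v,z-y\rangle-\langle\bar v,z-\bar y\rangle|\le3\eta\qquad\text{for all }z\in C.$$

Suppose that this candidate rejects a point $z$ at which the oracle selects $w$. By monotonicity,

$$\langle w,z-\bar y\rangle\ge\langle\bar v,z-\bar y\rangle>\gamma/2-3\eta=2\eta.$$

Since $\|w\|\le1$, it follows that $\langle a,z-y\rangle>\eta$. So this candidate is never discarded, and it does not reject the output $x$. Consequently,

$$\langle\bar v,x-\bar y\rangle\le\gamma\qquad\text{for all }(\bar y,\bar v)\in G(T)\text{ with }\bar y\in C.\tag{11}$$

*The output is an approximate zero.* Let $\delta:=\varepsilon/2$, and take $(y,v)\in G(T)$ with $-v\in N_{C\cap B(x,\delta)}(y)$. The interiors of the two balls meet. Hence $-v=n_1+n_2$, with $n_1\in N_C(y)$ and $n_2\in N_{B(x,\delta)}(y)$. By (11),

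$$\delta\|n_2\|=\langle n_2,y-x\rangle\le\langle v,x-y\rangle\le\gamma.$$

Let $x^*\in\mathcal S$ satisfy $\|x^*\|\le1/2$. From $\langle v,y-x^*\rangle\ge0$ we obtain

$$\tfrac12\|n_1\|\le\langle n_1,y-x^*\rangle\le-\langle n_2,y-x^*\rangle\le\tfrac32\|n_2\|.$$

Thus $\|v\|\le4\gamma/\delta=\varepsilon$, while $\|y-x\|\le\varepsilon D'$.

*Choice of the next call.* Let $\mathcal T$ be the set of $(N+1)$-tuples of remaining candidates, repetitions allowed, such that every point of $C$ is rejected by some member of the tuple. If we have not stopped, Helly's theorem shows that $\mathcal T\neq\emptyset$.

For $\tau=((y_i,v_i))_{i=0}^N\in\mathcal T$ and $z\in C$, define

$$\varphi_{\tau,i}(z):=\frac{\big(\langle v_i,z-y_i\rangle-\gamma/2\big)_+}{\sum_{l=0}^N\big(\langle v_l,z-y_l\rangle-\gamma/2\big)_+}.$$

The denominator is positive by the definition of $\mathcal T$. Let $\mu_z$ be the probability measure on $\Gamma$ obtained by placing the mass $\varphi_{\tau,i}(z)/|\mathcal T|$ at $y_i$, for every $\tau$ and $i$. It depends continuously on $z$. Set

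$$F(z):=\bigcap\Big\{\operatorname{conv}A:\ A\subseteq\Gamma,\ \mu_z(A)>\tfrac N{N+1}\Big\}\subseteq C.$$

Any $N+1$ of these sets $A$ share a point, so $F(z)\ne\emptyset$ by Helly's theorem. For each $A$, the condition $\mu_z(A)>N/(N+1)$ is open in $z$. Hence $F$ has a closed graph. Kakutani's theorem provides $z\in F(z)$, and we call the oracle at this point.

*Number of calls.* Let $a$ be the answer, and put $A:=\{y\in\Gamma:\langle a,z-y\rangle>0\}$. Since $z\notin\operatorname{conv}A$, we have $\mu_z(\Gamma\setminus A)\ge1/(N+1)$.

A tuple contributes at most $1/|\mathcal T|$ to this mass. It contributes only if one of its members rejects $z$ and has $y_i\notin A$, and such a member is discarded. So each call removes at least a fraction $1/(N+1)$ of $\mathcal T$.

Initially $|\mathcal T|\le(3/\eta)^{2N(N+1)}$. If an $n$-th call is made, then

$$1\le(3/\eta)^{2N(N+1)}\,e^{-(n-1)/(N+1)}.$$

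Since $3/\eta=240/\varepsilon^2$, the bound follows. $\square$

## 6 Conclusions and Perspectives

For everywhere defined maximal monotone operators with a zero, the halfspaces (2) alone give convergence and nearly optimal oracle complexity. Several points remain open.

1. We have not obtained the bound $O(N\log(1/\varepsilon))$ that averaging achieves with the full oracle. With a known bound on $D$, Theorems 4.4 and 5.1 exceed it by the factor $\min\{\log(1/\varepsilon),N^2\}$.

2. With (SG), the method needs only projections onto intersections of two balls and onto polyhedra. Centroids are much more expensive. The analysis uses a rule only through Lemma 2.2, so any cheaper rule with such an estimate can take the place of (CG).

3. The bundle is discarded after each probe. Reusing it is delicate, because a halfspace generated outside a ball need not contain the solution of the problem restricted to that ball.

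The closest complexity results are those of [16] and [21], which cover all monotone operators but use the lengths of the $w^i$ to form (3). Cutting plane methods without averaging have been analyzed under strong monotonicity [13], cocoercivity [14] and pseudo-cocoercivity [8]. More recently, [2] combined the ellipsoid method with an extragradient step to obtain strictly separating halfspaces. Its main theorem needs only the Minty condition in place of monotonicity, but assumes Lipschitz continuity. Theorem 4.4 needs monotonicity and no continuity.

Several ingredients come from earlier work. Projecting onto outer approximations of $\mathcal S$, with the resulting Fejér argument, follows [4]. The fact that a curved feasible set acts like strong convexity when the gradient stays away from zero goes back to [12]. Subproblems on balls are used for convex minimization in [5] and [10]. Our shrinking balls parallel the recursive regularization of [1] and [6], which adds linear terms to $T$ and therefore requires lengths. In Section 5, the set $F(z)$ comes from the proof of the centerpoint theorem [18], and choosing a balanced query through a fixed point theorem is an idea used for contractions in [7]. The new elements are the probe with its two verdicts, the radius search built on it, and the counting of Helly tuples.

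## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Advances in Neural Information Processing Systems*, 31, 2018.

[2] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[3] R. E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 61:159–164, 1977.

[4] R. S. Burachik, C. Sagastizábal, and B. F. Svaiter. Bundle methods for maximal monotone operators. In *Ill-posed Variational Problems and Regularization Techniques*, pages 49–64. Springer, 1999.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems*, 33, 2020.

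[6] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.*, 25(387):1–44, 2024.

[7] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[8] J.-L. Goffin, P. Marcotte, and D. Zhu. An analytic center cutting plane method for pseudomonotone variational inequalities. *Oper. Res. Lett.*, 20:1–6, 1997.

[9] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

[10] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. Preprint, 2025.

[11] I. V. Konnov. A combined relaxation method for variational inequalities with nonlinear constraints. *Math. Program.*, 80:239–252, 1998.

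[12] E. S. Levitin and B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.*, 6(5):1–50, 1966.

[13] H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Math. Oper. Res.*, 10:515–522, 1985.

[14] T. L. Magnanti and G. Perakis. A unifying geometric solution framework and complexity analysis for variational inequalities. *Math. Program.*, 71:327–351, 1995.

[15] L. Nagesseur. A bundle method using two polyhedral approximations of the ε-enlargement of a maximal monotone operator. arXiv:1305.5810, 2013.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35:52–78, 2010.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21:291–300, 1946.

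[19] R. T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Math. J.*, 16:397–407, 1969.

[20] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.*, 149:75–88, 1970.

[21] A. Rodomanov and Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. *Math. Program.*, 199:305–341, 2023.
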